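# Allocation and Pricing of Substitutable Goods without Concavity: Overselling Bounds Independent of the Number of Goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Display advertisers often value impressions only after a minimum volume is reached, so their valuations are not concave. We study the allocation model of Rui, Liu and Whinston with concavity removed: goods are divisible, and each agent has an arbitrary nondecreasing valuation of a linear index of her bundle. Consider any plan of lotteries that respects supplies on average and never gives one agent more than $\kappa_m$ units of good $m$. We prove that some deterministic allocation attains at least the plan's expected value, oversells each good $m$ by at most $100\kappa_m$, and gives no agent more than $5\kappa_m$ of it. These constants do not depend on the number of goods, the number of agents, the supplies or the valuations. When valuations are given as finite menus, the allocation is supported by prices and can be computed in polynomial time. For menus without caps, $3+\theta$ times the supply suffices to match the optimum in polynomial time, for any fixed $\theta>0$. The order of the overselling bound is optimal.

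**Keywords:** substitutable goods, nonconcave valuations, Shapley–Folkman theorem, display advertising

## 1 Introduction

An advertising platform divides a very large number of audience types among campaigns that can replace one type with another. Rui, Liu and Whinston (2017) model this as nonlinear allocation with substitution (NAS). Each agent converts her bundle into an effective quantity at constant rates and values that quantity through a concave function. They show that a price vector reduces the problem to one with a single standard good, and they build the SIMS algorithm on this reduction.

Many advertising objectives are not concave. A guaranteed contract may pay nothing unless its volume is met, and the response to exposure is often S-shaped. Rui et al. suggest that their approach extends to such objectives and leave its performance there to future work. Two obstacles arise. Market-clearing prices need not exist, and selecting the best set of all-or-nothing contracts is hard even to approximate (Feige et al., 2008).

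With one good, both obstacles disappear if the platform may oversell by one agent's demand, since it can serve the marginal agent in full. With $M$ goods, the standard bounds on overselling grow with $M$. This is troubling in a market whose defining feature is that $M$ is enormous.

We show that substitution restores the single-good conclusion up to a constant factor. Let $\omega$ be the supply vector and let $\kappa$ cap each agent's planned consumption. Our contributions are as follows.

1. **Theory.** For arbitrary nondecreasing valuations, supply $\omega+100\kappa$ suffices to attain the value of any capped plan that is feasible on average (Theorem 1). It also suffices to reproduce every agent's planned distribution of effective quantity (Theorem 2). For finite menus, every agent receives a contract that is optimal for her at common prices (Theorem 3). Delivered bundles may exceed the cap, by a factor of at most five in Theorem 1.

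2. **Algorithms.** For finite menus, a polynomial-time algorithm achieves the bound $\omega+100\kappa$ by repeatedly solving concave single-good problems (Theorem 5). A second algorithm uses supply $2\omega+(1+\theta)\kappa$, which is $(3+\theta)\omega$ for the uncapped problem (Theorem 4).

3. **Limits.** The constant 100 cannot be replaced by one below 1. Unless P = NP, no polynomial-time algorithm matches the capped optimum with a constant below $1/(e-1)$ (Proposition 3).

Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 present the theory and the algorithm. Section 6 discusses display advertising, and Section 7 concludes. All proofs are in the appendix.

## 2 Research Background

Our work is related to the theory of nonconvex markets. The Shapley–Folkman theorem (Starr, 1969) leaves at most $M$ agents with fractional choices, and rounding them up oversells by at most $M\kappa$. The corresponding duality gap bounds also grow with the number of constraints (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Budish and Reny (2020) bound the Euclidean clearing error by $\sqrt M/2$ times the largest diameter of a demand set. Independent randomized rounding (Raghavan and Thompson, 1987) oversells good $m$ by $O(\sqrt{\omega_m\kappa_m\log M}+\kappa_m\log M)$. These methods deliver each chosen bundle unchanged. Example 2 shows that any such method must depend on $M$.

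Additive bounds free of $M$ are known when each bundle contains few goods. Lenstra et al. (1990) and Shmoys and Tardos (1993) treat options that use one resource. Nguyen et al. (2016) oversell by at most $k-1$ units when bundles contain at most $k$ items. In our problem, one contract can involve all $M$ goods.

The closest work allows chosen bundles to be altered. Feige et al. (2008) give bicriteria guarantees for greedy selection of banner contracts with penalties for underdelivery. Bamas et al. (2020) select one large configuration per player in a regular hypergraph, so that each keeps an $\Omega(1/\log\log M)$ fraction of its resources. A recent preprint (arXiv:2612.27203, Lemma 4.3) retains about $1/32$ of each configuration's weight when individual resources are small. The last two results allow more general configurations than we do, but their stated losses are multiplicative. Our main bound is additive, so the relative loss vanishes linearly as agents become small. We know of no earlier bound of this kind for bundles of unrestricted size.

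Several of our tools have precedents. Local search on an auxiliary objective goes back to Khanna et al. (1998). The passage from Theorem 1 to Theorem 2 is the separation argument of Carr and Vempala (2002). Theorem 4 uses the partition argument of Lovász (1966), with Perron-type weights as in work on majority colourings (Girão et al., 2017; Knox and Šámal, 2018). The main new ingredient is the auxiliary market of Section 4.2.

## 3 Problem Formulation

There are $N$ agents and $M$ divisible goods. Supplies $\omega$ and caps $\kappa$ are strictly positive vectors, and vector inequalities are coordinatewise. Agent $i$ has coefficients $\alpha_i\in\mathbb R_+^M$ and a nondecreasing valuation $Q_i:\mathbb R_+\to\mathbb R$. We call $\alpha_i\cdot x_i$ the *effective quantity* of her bundle $x_i$. The problem is

$$
\text{(NAS)}\qquad \max\ \sum_i Q_i(\alpha_i\cdot x_i)\quad\text{s.t.}\quad \sum_i x_i\le\omega,\qquad 0\le x_i\le\kappa .
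$$

Taking $\kappa=\omega$ makes the caps redundant and gives the feasible set of Rui et al. We assume neither concavity nor continuity.

Our benchmark is at least as large as the optimum of NAS.

**Definition 1 (Plan).** A *plan* gives each agent a finitely supported random bundle $B_i$, with $0\le B_i\le\kappa$ and $\sum_i\mathbb E B_i\le\omega$. Its *value* is $\sum_i\mathbb E\,Q_i(\alpha_i\cdot B_i)$.

For pricing and computation we use *menus*. A menu is a finite list of contracts $(u_{il},v_{il})$, strictly increasing in both coordinates, whose first quantity is zero. It defines $Q_i(u)=\max\{v_{il}:u_{il}\le u\}$. In computational statements all data are rational. For menus, the best value of a plan is

$$
\begin{aligned}
W^*=\max\ &\sum_{i,l}v_{il}y_{il}\\
\text{s.t. }&\sum_l y_{il}=1,\quad \alpha_i\cdot x_{il}=u_{il}y_{il},\quad 0\le x_{il}\le y_{il}\kappa,\quad \sum_{i,l}x_{il}\le\omega .
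\end{aligned}\tag{1}
$$

**Example 1.** Three goods have $\omega_m=\kappa_m=1$. For each pair of goods, one agent pays 1 for two units drawn from that pair. Giving each agent her pair with probability $1/2$ is a plan of value $3/2$. To match it, we must serve two agents. Their planned bundles require two units of the good they share. After substitution, $4/3$ units of each good suffice.

**Example 2.** Take $n^2$ agents and one good for each set of $n$ agents, with $\omega_m=\kappa_m=1$. Each agent pays 1 for the bundle with one unit of every good whose set contains her. Serving each agent with probability $1/n$ is feasible on average and has value $n$. Any $n$ agents share a good. If bundles cannot be altered, matching this value therefore oversells some good by $n-1$ units.

## 4 Theory

### 4.1 Ladders

We first put an optimal plan into a convenient form.

**Definition 2 (Ladder).** A *ladder* for an agent with coefficients $\alpha$ consists of levels $0,\dots,J$, positive probabilities $y_l$ summing to one, values $v_l$, and bundles $0\le b_0\le\dots\le b_J\le\kappa$. We require that:

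- the bundles vanish on goods with $\alpha_m=0$;
- both $u_l=\alpha\cdot b_l$ and $v_l$ are strictly increasing;
- the slopes $(v_l-v_{l-1})/(u_l-u_{l-1})$ are nondecreasing.

We write $\bar b=\sum_l y_lb_l$ and $\bar v=\sum_l y_lv_l$.

**Proposition 1.** *For menus, one can compute in polynomial time an optimal solution of (1) in which each agent's contracts of positive probability form a ladder.*

The slope condition does not restrict $Q_i$. An agent randomizes only among contracts that give her equal surplus, and the cost of buying effective quantity under caps is convex.

### 4.2 Bounded Overselling

**Theorem 1 (Bounded Overselling).** *For any nondecreasing valuations and any plan, there is an allocation $x$ such that*

$$
\sum_iQ_i(\alpha_i\cdot x_i)\ \ge\ \sum_i\mathbb E\,Q_i(\alpha_i\cdot B_i),\qquad \sum_i x_i\le\omega+100\kappa,\qquad 0\le x_i\le5\kappa .
$$

The proof places the agents in an auxiliary market. For an agent at level $k$ of her ladder, define the quantities in Table 1.

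| Symbol | Definition | Meaning |
|---|---|---|
| $P_k$ | $\sum_{l<k}y_l(b_k-b_l)$ | target purchase |
| $H_k$ | $b_k-P_k$ | goods held outright |
| $T_k$ | $\sum_{l>k}y_l(b_l-b_k)=\bar b-H_k$ | goods released to the market |
| $\mu_k$ | $\sum_{l<k}y_l(v_k-v_l)$ | budget |
| $\lambda_k$ | $\mu_k/(\alpha\cdot P_k)$, with $\lambda_0=0$ | budget per effective unit |

*Table 1: Notation for the auxiliary market.*

Her *auxiliary valuation* of a purchase $w\ge0$ is

$$
V_k(w)=v_k+\lambda_k\sum_m\alpha_m f(P_{km},w_m),\qquad f(P,w)=2P\,\frac{w-P}{w+P},
$$

with $f(0,0)=0$. For a vector of levels $\mathbf k=(k_i)$, put

$$
S=90\kappa+\sum_iT_{i,k_i},\qquad 
\Psi(\mathbf k)=\max\Big\{\sum_iV_{i,k_i}(w_i):\ w_i\ge0,\ \sum_iw_i\le S\Big\}.\tag{2}
$$

This maximization separates into $M$ concave single-good problems. We call $\mathbf k$ *stable* if no change of one agent's level increases $\Psi$. A maximizer of $\Psi$ is stable, so stable vectors exist.

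**Proposition 2.** *For any ladders and any stable $\mathbf k$:*

*(a) there is an allocation with $\alpha_i\cdot x_i\ge u_{i,k_i}$, $0\le x_i\le5b_{i,k_i}$ and $\sum_ix_i\le\sum_i\bar b_i+96\kappa$;*

*(b) $\sum_iv_{i,k_i}\ge\sum_i\bar v_i$.*

Downward moves account for (a): an agent who could not come close to her effective quantity would raise $\Psi$ by moving down. Upward moves account for (b): if too little value were served, released goods would be cheap enough for someone to move up.

One agent's relative effect on the price of good $m$ is roughly $\kappa_m/S_m$. We charge this error to the volume traded in that good, which is $S_m$. The total error is therefore of order $\kappa_m$, however many goods there are.

### 4.3 Lotteries and Prices

Because Theorem 1 holds for all nondecreasing valuations, it yields a statement that involves no valuations.

**Theorem 2 (Implementation).** *For every plan there is a random allocation $x$ that always satisfies $\sum_ix_i\le\omega+100\kappa$, and in which $\alpha_i\cdot x_i$ has the same distribution as $\alpha_i\cdot B_i$ for every $i$.*

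For menus, let $p\ge0$ be an optimal dual vector for the supply constraints in (1). The price of a contract for $u$ effective units is the cost of its cheapest capped bundle:

$$
C_i(u)=\min\{p\cdot b:\ \alpha_i\cdot b=u,\ 0\le b\le\kappa\}.
$$

**Theorem 3 (Pricing).** *For menus, one can choose a contract $(u_i,v_i)$ for each agent so that:*

*(a) all chosen contracts can be delivered from supply $\omega+100\kappa$, and $\sum_i v_i\ge W^*$;*

*(b) $v_i-C_i(u_i)=\max_{0\le b\le\kappa}\{Q_i(\alpha_i\cdot b)-p\cdot b\}$ for every $i$;*

*(c) the revenue $\sum_iC_i(u_i)$ is at least $p\cdot\omega$.*

### 4.4 Large Caps

When one agent may take a large share of a good, a different argument gives a better bound.

**Theorem 4.** *For any nondecreasing valuations and any plan, some allocation with $\sum_ix_i\le2\omega+\kappa$ has at least the plan's value. For menus and $\theta>0$, an allocation of value at least $W^*$ with $\sum_ix_i\le2\omega+(1+\theta)\kappa$ can be computed in time polynomial in the input size and $1/\theta$. The delivered bundles need not obey the cap.*

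With $\kappa=\omega$, three times the supply suffices to match the best lottery, whatever the shapes of the valuations.

### 4.5 Lower Bounds

**Proposition 3.** *Fix an integer $n\ge1$.*

*(a) Theorem 1 fails if 100 is replaced by any $c<1$, even for one good with $n<\omega/\kappa<n+1$. When $\kappa=\omega$, no supply multiple below 2 suffices to match every plan.*

*(b) Let $0\le c<1/(e-1)$. Unless P = NP, no polynomial-time algorithm for menu instances with $\omega=n\kappa$ always attains the optimum of NAS using supply $\omega+c\kappa$.*

Thus overselling of order $\kappa$ is needed however small the agents are relative to the supply.

## 5 The Ladder Search Algorithm

An exactly stable vector may be slow to find. We therefore raise the plan slightly and use the extra value to pay for stopping early.

**Algorithm 1: Ladder Search**

1. Compute the ladders of Proposition 1.
2. Replace each tail probability $t_j=\sum_{l\ge j}y_l$ by $\min\{1,(\lceil2Nt_j\rceil+1)/(2N)\}$. Delete levels of probability zero and renumber.
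3. Let $\Lambda=\sum_i(v_{i,J_i}-v_{i0})$. If $\Lambda=0$, return the bundles $b_{i0}$. Otherwise set
$$
\eta=\frac{\Lambda}{4N^2},\qquad \tau=\min_{i:J_i\ge1}\min\Big\{\frac{\eta\lambda_{i1}}{2\lambda_{i,J_i}},\ \frac{\mu_{i1}}{N+97}\Big\}.
$$
4. Start every agent at level 0. Estimate the gain in $\Psi$ from each single-agent move to within $\tau/2$. Make a downward move whose estimate exceeds $\tau/2$, or an upward move whose estimate exceeds $(\eta+\tau)/2$. Repeat until there is no such move.
5. By linear programming, find $x$ with $\alpha_i\cdot x_i\ge u_{i,k_i}$, $0\le x_i\le5\kappa$ and $\sum_ix_i\le\omega+100\kappa$.

**Theorem 5.** *For menus, Algorithm 1 makes $O(N^3)$ moves and runs in polynomial time. It returns an allocation of value at least $W^*$ with $\sum_ix_i\le\omega+100\kappa$ and $x_i\le5\kappa$. Its contracts satisfy Theorem 3.*

The bound on the number of moves does not depend on $M$.

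## 6 Implications for Online Display Advertising

**Allocation.** A platform cannot always buy extra impressions, but it can scale deliveries down. Suppose contracts are given by menus and planned shares are capped at $\kappa=\delta\omega$. By Theorem 5, the platform can accept contracts with total face value at least $W^*$ and deliver at least a fraction $1/(1+100\delta)$ of every one from its own inventory. This guarantee does not deteriorate as audience types are refined. Without caps, Theorem 4 gives the fraction $1/(3+\theta)$.

**Pricing.** Theorem 3 suggests selling effective quantities and leaving the audience mix to the platform. One price vector then determines all contract prices, and no advertiser prefers another capped purchase at those prices. Example 2 shows why the platform needs control of the mix.

## 7 Conclusion

Linear substitution limits the cost of nonconcavity to a constant number of individual demands per good. For finite menus, this bound comes with supporting prices and a polynomial-time algorithm.

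Our results assume divisible goods and known supplies, and we report no numerical experiments. The constants are not optimized. The best additive constant lies between 1 and 100, and the best supply multiple for matching uncapped plans lies between 2 and 3. We do not know whether supply $\omega+\kappa$ always suffices.

## Appendix A: Technical Results and Proofs

### A.1 Ladders

**Proof of Proposition 1.** Take an optimal solution of (1) that gives no agent a good she does not value. Fix an agent, discard her contracts of probability zero, and put $b_l=x_l/y_l$.

By linear programming duality, her variables maximize $\sum_l y_l(v_l-p\cdot b_l)$ subject to her own constraints. Hence $p\cdot b_l=C(u_l)$, and every retained contract maximizes $v-C(u)$ over her menu. The function $C$ is convex and $v_l-C(u_l)$ is constant in $l$, so the slope condition holds.

It remains to nest the bundles. Consider all families in $[0,\kappa]$ that vanish on unvalued goods and have the same quantities $u_l$ and the same mean $\bar b$. Choose one that minimizes $\sum_{l,m}y_l\alpha_mb_{lm}^2$.

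Suppose $l<j$ and $b_{lm}>b_{jm}$. Since $u_l<u_j$, some good $n$ has $b_{ln}<b_{jn}$. For small $t>0$, change $b_{lm},b_{jm},b_{ln},b_{jn}$ by

$$
-\frac{t}{y_l\alpha_m},\qquad \frac{t}{y_j\alpha_m},\qquad \frac{t}{y_l\alpha_n},\qquad -\frac{t}{y_j\alpha_n}.
$$

This preserves all constraints. The objective has derivative $2(b_{jm}-b_{lm}+b_{ln}-b_{jn})<0$ at $t=0$, a contradiction. So a nested family exists, and with $y$ fixed, finding one is a linear program. ∎

### A.2 The Auxiliary Market

Put $q_k=\sum_{l<k}y_l$. Then

$$
P_k-P_{k-1}=q_k(b_k-b_{k-1}),\qquad H_k-H_{k-1}=(1-q_k)(b_k-b_{k-1}),
$$

and $\mu_k-\mu_{k-1}=q_k(v_k-v_{k-1})$. Thus $P_k$, $H_k$ and $\mu_k$ are nonnegative and nondecreasing in $k$. For $k\ge1$, $\lambda_k$ is the average of the first $k$ slopes with weights $q_j(u_j-u_{j-1})$. Hence $\lambda_k$ is also nondecreasing.

The function $f(P,w)=2P-4P^2/(w+P)$ is concave and positively homogeneous, hence superadditive. Since $f(D,D)=0$,

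$$
f(P+D,w+D)\ge f(P,w)\qquad(D\ge0).\tag{3}
$$

Fix a stable $\mathbf k$. Take an optimal solution of (2) in which $w_{im}=0$ whenever agent $i$'s target purchase of good $m$ is zero. Let $\pi_m\ge0$ be the multiplier of good $m$, and define $\varepsilon_m=\kappa_m/(S_m-10\kappa_m)$. Complementary slackness and $S\ge90\kappa$ give

$$
\pi_m\sum_iw_{im}=\pi_mS_m,\qquad \varepsilon_m\le\tfrac1{80},\qquad \varepsilon_mS_m\le\tfrac98\kappa_m.\tag{4}
$$

Through Section A.4 we consider one agent at her current level $k$. We write $P,H,T,\mu,\lambda$ for her quantities at that level and $w$ for her purchase. We suppress the index $m$, so all products are taken good by good.

If $P>0$, put $g=\lambda\alpha P>0$ and $\sigma=2w/(w+P)\in[0,2)$. Then

$$
w=\frac{P\sigma}{2-\sigma},\qquad f(P,w)=2P(\sigma-1),\qquad \partial_wf(P,w)=(2-\sigma)^2.
$$

The optimality conditions for (2) read

$$
\pi P=g(2-\sigma)^2+\xi,\qquad \xi\ge0,\qquad \xi\sigma=0.\tag{5}
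$$

If $P=0$, set $g=\xi=0$ and $\sigma=1$, and read quotients by $P$ as zero. In all cases,

$$
\sum_mg=\mu,\qquad \pi w=g\sigma(2-\sigma),\qquad \frac{\pi w^2}{P}=g\sigma^2,\qquad V_k(w)=v_k+\sum_m2g(\sigma-1).\tag{6}
$$

**Lemma 1.** *Let $l\ne k$, and let $w'\ge0$ satisfy $H_l+w'\le10\kappa$. Put $\Delta=H_l+w'-H-w$. Then*

$$
V_l(w')-V_k(w)\le\sum_m\pi\big(\Delta+\varepsilon\Delta^2/\kappa\big).
$$

*Proof.* Move the agent to level $l$ and give her $w'$. For each good, the amount left for the other agents changes from $X=S-w$ to

$$
X'=X-\Delta=S+H-H_l-w'\ \ge\ S-10\kappa=\kappa/\varepsilon .
$$

If $X>0$, multiply their purchases by $t=X'/X$. This is feasible. For any $P_j,w_j,t>0$,

$$
f(P_j,tw_j)-f(P_j,w_j)=\frac{4P_j^2w_j(t-1)}{(w_j+P_j)(tw_j+P_j)}\ \ge\ w_j\,\partial_wf(P_j,w_j)\Big(1-\frac1t\Big).
$$

To check the inequality, compare $tw_j+P_j$ with $t(w_j+P_j)$, separately for $t\ge1$ and $t<1$. By (4) and (5), the other agents' auxiliary value from this good therefore changes by at least

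$$
\pi X(1-X/X')=-\pi(\Delta+\Delta^2/X').
$$

If $X=0$, their value is unchanged, and the last expression is zero because $\Delta=-X'$. Summing over goods and using stability proves the lemma. ∎

### A.3 Downward Moves

Put $h=(1+5\varepsilon)\sigma^2-1$ and $r=\sum_{l>k}y_l$.

**Lemma 2.** $\displaystyle\sum_m gh\ \ge\ r\sum_m(1-\varepsilon)\xi$.

*Proof.* Both sides vanish if $k=0$. Otherwise fix $l<k$, and put $D=H-H_l\ge0$ and $w'=(1-4\varepsilon)P_l$. Then $H_l+w'\le\kappa$, and

$$
f(P_l,w')=-\frac{4\varepsilon P_l}{1-2\varepsilon}\ge-5\varepsilon P_l.
$$

Since $\lambda_l\le\lambda$, we have $V_l(w')\ge v_l-\sum_m5\varepsilon\lambda\alpha P_l$.

Here $\Delta=(1-4\varepsilon)P_l-(D+w)$. Since $D+P\le\kappa$, Cauchy–Schwarz gives

$$
\Delta^2\le P_l^2+(D+w)^2\le\kappa\,(P_l+D+w^2/P).
$$

Substituting into Lemma 1 and using (6),

$$
0\le v_k-v_l+\sum_m\Big[g\big((1+\varepsilon)\sigma^2-2\big)+(1-\varepsilon)\pi(P_l-D)+\varepsilon P_l(5\lambda\alpha-2\pi)\Big].
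$$

The last term in the bracket is at most $4\varepsilon g\sigma^2$. It vanishes if $P=0$. Otherwise the bound follows from $P_l\le P$, from $\pi\ge\lambda\alpha(2-\sigma)^2$, and from $5-2(2-\sigma)^2\le4\sigma^2$. Also $P_l-D=P-(b_k-b_l)$. Hence

$$
0\le v_k-v_l+\sum_m\Big[g(h-1)+(1-\varepsilon)\pi\big(P-(b_k-b_l)\big)\Big].
$$

Multiply by $y_l$ and sum over $l<k$. Using the definitions of $P$ and $\mu$, together with $\mu=\sum_mg$, we obtain

$$
\sum_mgh\ \ge\ (1-q_k)\sum_m\big[g(h-1)+(1-\varepsilon)\pi P\big].
$$

By (5), the bracket equals

$$
g\big[(1+5\varepsilon)\sigma^2+(1-\varepsilon)(2-\sigma)^2-2\big]+(1-\varepsilon)\xi .
$$

The first term is nonnegative by Cauchy–Schwarz, because $(1+5\varepsilon)^{-1}+(1-\varepsilon)^{-1}\le2$. Finally, $1-q_k\ge r$. ∎

### A.4 Upward Moves

**Lemma 3.** $\displaystyle v_k-\bar v\ \ge\ \sum_m\pi\big[(1-5\varepsilon)w-(1+\varepsilon)T\big]$.

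*Proof.* We first build a bounded trial purchase. On goods with $P>0$, define

$$
Y=\frac{r(1-\varepsilon)\xi}{g},\qquad \tilde\sigma=\max\Big\{0,\ 1+\frac{h-Y}{4}\Big\},\qquad \tilde w=\frac{P\tilde\sigma}{2-\tilde\sigma}.
$$

Elsewhere put $\tilde\sigma=1$ and $\tilde w=0$. Since $\tilde\sigma\le7/4+5\varepsilon\le29/16$, we have $\tilde w\le10P$. Lemma 2 gives

$$
\sum_m2g(\tilde\sigma-1)\ge0.\tag{7}
$$

For $l>k$, take $w'=\tilde w+P_l-P$. Then $H_l+w'=b_l+\tilde w-P\le10\kappa$. By (3), (7) and $\lambda_l\ge\lambda$,

$$
V_l(w')\ \ge\ v_l+\lambda_l\sum_m\alpha f(P,\tilde w)\ \ge\ v_l+\sum_m2g(\tilde\sigma-1).\tag{8}
$$

If $k=0$, both sums in (8) are zero.

Now $\Delta=(b_l-b_k)+(\tilde w-w)$. Since $b_l-b_k+P\le\kappa$, Cauchy–Schwarz gives $\Delta^2\le\kappa\,[\,b_l-b_k+(\tilde w-w)^2/P\,]$. Lemma 1 yields

$$
v_l-v_k\le\sum_m\big[(1+\varepsilon)\pi(b_l-b_k)+R\big],\tag{9}
$$

where $R=2g(\sigma-\tilde\sigma)+\pi(\tilde w-w)+\varepsilon\pi(\tilde w-w)^2/P$ does not depend on $l$. We claim that, for every good,

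$$
rR\le g-(1-5\varepsilon)\pi w.\tag{10}
$$

Both sides vanish if $P=0$, so assume $P>0$. Put $U=(1-\sigma)^2$. By (6), the right side of (10) equals $g[U+5\varepsilon(1-U)]$. From

$$
\tilde w-w=\frac{2P(\tilde\sigma-\sigma)}{(2-\sigma)(2-\tilde\sigma)}
$$

and (5), we get

$$
R\le\Big(1+\frac{2\varepsilon}{2-\tilde\sigma}\Big)\frac{2g(\tilde\sigma-\sigma)^2+\xi\tilde\sigma}{2-\tilde\sigma}.\tag{11}
$$

*Case 1: $\xi>0$.* Then $\sigma=0$ and $h=-1$, and we must show $rR\le g$. If $Y\ge3$, then $\tilde\sigma=0$ and $R=0$. Otherwise $\tilde\sigma=(3-Y)/4$. Using $r\le1$ and $r\xi=gY/(1-\varepsilon)$ in (11),

$$
rR\le\frac{1+1.6\varepsilon}{1-\varepsilon}\cdot\frac{9-Y^2}{2(5+Y)}\,g\le 1.04\cdot0.9\,g<g.
$$

*Case 2: $\xi=0$.* Put

$$
A=\frac{(1-\sigma)(3-\sigma)}4,\qquad B=\frac{5\varepsilon\sigma^2}4,\qquad Z=\frac{5-\sigma^2}4.
$$

Then $\tilde\sigma-\sigma=A+B$ and $2-\tilde\sigma=Z-B$. So (11) becomes

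$$
\frac Rg\le F\cdot\frac{2(A+B)^2}{Z},\qquad\text{where}\quad F=\frac{Z}{Z-B}\Big(1+\frac{2\varepsilon}{Z-B}\Big).
$$

Note that $2A^2/Z=U(3-\sigma)^2/\big(2(5-\sigma^2)\big)$.

- Suppose $\sigma\le1$. Then $Z\ge1$, $0\le A\le3/4$ and $B\le5\varepsilon/4\le1/64$, so $F\le1.05$. Since $(3-\sigma)^2\le1.8(5-\sigma^2)$, we have $2A^2/Z\le0.9U$. Also $2B(2A+B)/Z\le4\varepsilon$. Thus $R/g\le0.945U+4.2\varepsilon$.
- Suppose $\sigma\ge1$. Then $Z\ge1/4$, $A\le0$ and $B\le5\varepsilon\le1/16$, so $F\le1.6$ and $(A+B)^2\le A^2+B^2$. Since $(3-\sigma)^2\le5-\sigma^2$, we have $2A^2/Z\le U/2$. Also $2B^2/Z\le200\varepsilon^2\le2.5\varepsilon$. Thus $R/g\le0.8U+4\varepsilon$.

In both situations,

$$
R/g\le(0.945+4.2\varepsilon)U+4.2\varepsilon(1-U)\le U+5\varepsilon(1-U).
$$

Since $0\le r\le1$, this proves (10).

Multiply (9) by $y_l$, sum over $l>k$, and apply (10):

$$
\sum_{l>k}y_l(v_l-v_k)\le\mu+\sum_m\pi\big[(1+\varepsilon)T-(1-5\varepsilon)w\big].
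$$

The lemma follows because $v_k-\bar v=\mu-\sum_{l>k}y_l(v_l-v_k)$. ∎

### A.5 Overselling, Implementation and Pricing

**Proof of Proposition 2.** (a) Give each agent

$$
x=H+(1+5\varepsilon)\sigma^2P=b_k+hP.
$$

If $k=0$, this is $b_0$. Otherwise $\alpha\cdot x=u_k+\lambda^{-1}\sum_mgh\ge u_k$ by Lemma 2. Since $\sigma<2$, we have $0\le x\le4.25\,b_k$.

Moreover, $\sigma^2P=\sigma(2-\sigma)w\le w$. By (4) and $H_i+T_i=\bar b_i$,

$$
\sum_ix_i\le\sum_iH_i+(1+5\varepsilon)S=\sum_i\bar b_i+90\kappa+5\varepsilon S\le\sum_i\bar b_i+96\kappa .
$$

(b) Sum Lemma 3 over the agents. Using (4) and $\sum_iT_i=S-90\kappa$,

$$
\sum_i(v_{i,k_i}-\bar v_i)\ge\sum_m\pi\big[(1-5\varepsilon)S-(1+\varepsilon)(S-90\kappa)\big]\ge\sum_m\pi\,(90\kappa-6\varepsilon S)\ge0.\qquad∎
$$

**Proof of Theorem 1.** Form a menu from the points $(u,Q_i(u))$, where $u$ is zero or a possible value of $\alpha_i\cdot B_i$. Among points of equal value, keep the one with the smallest quantity. Scaling down the plan's bundles shows that $W^*$ for these menus is at least the plan's value. Apply Propositions 1 and 2 and the monotonicity of $Q_i$. ∎

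**Proof of Theorem 2.** Let $\mathcal U_i$ consist of zero and the possible values of $\alpha_i\cdot B_i$. Let $\mathcal F\subseteq\prod_i\mathcal U_i$ be the set of quantity vectors deliverable from $\omega+100\kappa$. Represent $u\in\mathcal F$ by the indicators $\mathbf 1[u_i\ge t]$ for $t\in\mathcal U_i$.

Suppose no convex combination of these indicator vectors dominates the vector $(\Pr[\alpha_i\cdot B_i\ge t])_{i,t}$. Separation then gives weights $c_{it}\ge0$ with

$$
\sum_{i,t}c_{it}\Pr[\alpha_i\cdot B_i\ge t]>\max_{u\in\mathcal F}\sum_{i,t}c_{it}\mathbf 1[u_i\ge t].
$$

This contradicts Theorem 1 for $Q_i(u)=\sum_tc_{it}\mathbf 1[u\ge t]$, since rounding a quantity down to $\mathcal U_i$ does not change its value.

Hence some random allocation gives every agent a quantity that stochastically dominates her planned one. Couple each agent's two distributions monotonically, and scale her bundle down to obtain the planned distribution exactly. ∎

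**Proof of Theorem 3.** Use the contracts from Propositions 1 and 2, which give (a). By Section A.1, each maximizes $v-C_i(u)$ over the menu. This is (b), because any capped bundle can be scaled down to the quantity of the best contract it fulfils, at no greater cost.

All levels of a ladder give the same surplus. Therefore

$$
\sum_iC_i(u_i)-\sum_ip\cdot\bar b_i=\sum_iv_i-W^*\ge0 .
$$

Complementary slackness gives $\sum_ip\cdot\bar b_i=p\cdot\omega$, which proves (c). ∎

### A.6 Large Caps

**Proof of Theorem 4.** As in the proof of Theorem 1, it suffices to treat menus. Take the ladders of Proposition 1 and an integer $L\ge1$.

*Step 1: requests.* For $j=1,\dots,2L$, let $b_i^{(j)}$ be agent $i$'s bundle at the lowest level whose cumulative probability is at least $j/(2L)$. The level obtained from a uniform $j$ stochastically dominates her ladder. Comparing each $j<2L$ with the next quantile interval gives

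$$
\sum_{j>L}b_i^{(j)}\le2L\bar b_i+\kappa.
$$

Give each agent $b_i^{(L)}$ outright. For each $j>L$, call $c=b_i^{(j)}-b_i^{(L)}$ a *request* if it is nonzero, counting repetitions separately. Put $X=\frac1L\sum_cc$ and $S=X+\kappa$. Then

$$
\sum_ib_i^{(L)}+S\le2\omega+(1+N/L)\kappa.\tag{12}
$$

We will partition the requests into $2L$ classes, each with at most one request per agent, so that each class can be served from $S$. Serving a uniformly random class then has expected value at least $W^*$. The best class does at least as well.

*Step 2: weights.* For a request $c$ of agent $i$, define

$$
a_{cm}=\sqrt{\alpha_{im}}\,c_m,\qquad u_c=\alpha_i\cdot c,\qquad \Gamma_{cc'}=\sum_m\frac{a_{cm}a_{c'm}}{S_m},\qquad d_c=u_c-\Gamma_{cc}.
$$

Since $c\le\kappa$, we have $d_c\ge\sum_m\alpha_{im}c_mX_m/S_m>0$. For every real vector $t$, Cauchy–Schwarz and $\sum_cc_m=LX_m$ give

$$
t^\top\Gamma t=\sum_m\frac{(\sum_ct_ca_{cm})^2}{S_m}\le L\sum_cd_ct_c^2 .
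$$

Thus the matrix $G_{cc'}=\Gamma_{cc'}/\sqrt{d_cd_{c'}}$ is entrywise nonnegative and positive semidefinite, with norm at most $L$. Put

$$
s=\sum_{j\ge0}\Big(\frac{G}{L+1/2}\Big)^j\mathbf 1.
$$

Then $s\ge\mathbf 1$, $Gs\le(L+\tfrac12)s$ and $\|s\|^2\le(2L+1)^2NL$.

*Step 3: the partition.* Start by placing each request in the class with its index $j$. The *load* of a class on $c$ is the sum of $G_{cc'}s_{c'}$ over its members $c'\ne c$. Call $c$ *crowded* if the load of its own class exceeds $s_c$.

At least $L+1$ classes contain no other request of the same agent. One of them has load at most $(1-\frac1{2L+2})s_c$ on $c$. Moving a crowded request there decreases

$$
\Phi=\sum_{\{c,c'\}\text{ distinct, in one class}}s_cG_{cc'}s_{c'}
$$

by at least $1/(2L+2)$. Since $0\le\Phi\le L\|s\|^2$, no request is crowded after $O(NL^5)$ moves.

*Step 4: delivery.* Fix a class. Put $t_c=s_c/\sqrt{d_c}$ and $\rho_m=\sum_ct_ca_{cm}/S_m$, summing over the class. Since $c$ is not crowded,

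$$
\sum_ma_{cm}\rho_m\le(d_c+\Gamma_{cc})t_c=u_ct_c.
$$

Give $c$ the amount $t_ca_{cm}/\rho_m$ of each good with $a_{cm}>0$. The class uses at most $S$. By Cauchy–Schwarz, $c$ receives effective quantity

$$
t_c\sum_m\frac{\alpha_{im}a_{cm}}{\rho_m}\ \ge\ \frac{t_cu_c^2}{\sum_ma_{cm}\rho_m}\ \ge\ u_c .
$$

*Step 5: conclusion.* Let $L\to\infty$ in (12). Some vector of levels of value at least $W^*$ occurs infinitely often. By compactness it is deliverable from $2\omega+\kappa$.

For the algorithm take $L=\lceil N/\theta\rceil$. The entries of $G$ and $s$ are polynomially bounded and can be approximated to any inverse-polynomial accuracy in polynomial time. Move a request whenever its estimated load exceeds $(1-\frac1{4L+4})s_c$, choosing the admissible class of least estimated load. With sufficient accuracy, each move decreases $\Phi$ by $\Omega(1/L)$, and no request is crowded at the end. A linear program then finds a rational allocation for the best class. ∎

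### A.7 Lower Bounds

**Proof of Proposition 3.** (a) Take one good with $\kappa=1$ and $\omega=n+\gamma$, where $0<\gamma<1$. Each of $n+1$ agents pays 1 for one unit and nothing for less. A plan has value $n+\gamma$, so matching it requires serving everyone. This oversells by $1-\gamma$. With $n=1$ and $\kappa=\omega$, the same example requires the supply multiple $2/(1+\gamma)$. Let $\gamma\to0$.

(b) We use Feige's (1998) theorem in the form given by Ezra et al. (2023, Proposition 3.2). The input is an integer $k$ and a family of subsets of a set $E$, each of size $|E|/k$. For every fixed $\gamma\in(0,1/e)$, it is NP-hard to distinguish two cases:

- some $k$ sets cover $E$;
- any $k$ sets cover at most $(1-1/e+\gamma)|E|$ elements.

Choose $\gamma$ so that $1-1/e+\gamma<1/(1+c)$. Make each element a good with cap 1 and supply $n$. For each set, create an agent who pays 1 for $|E|/k$ units drawn from that set. For each good, add $n-1$ agents who each pay $K$ for one unit of that good, where $K$ exceeds the number of sets.

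In the first case the covering sets are disjoint, so the optimum is at least $K(n-1)|E|+k$.

Conversely, an allocation of this value from supply $n+c$ per good serves all the added agents and at least $k$ set agents. Any $k$ of the latter consume at least $|E|$ units from the union of their sets, where at most $1+c$ units of each good remain. That union has at least $|E|/(1+c)$ elements, which excludes the second case. The algorithm's value would therefore distinguish the cases. ∎

### A.8 The Algorithm

**Proof of Theorem 5.** *Rounding.* Deleting levels preserves the ladder conditions. After Step 2 all probabilities are multiples of $1/(2N)$, so each ladder has at most $2N$ levels.

Each tail probability rises by at most $1/N$. It rises by at least $1/(2N)$ unless its new value is 1. Now $\bar b=b_0+\sum_{j\ge1}t_j(b_j-b_{j-1})$, and similarly for $\bar v$. The new ladders therefore satisfy

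$$
\sum_i\bar b_i\le\omega+\kappa,\qquad \sum_i\bar v_i\ge W^*+\frac{\Lambda}{2N}.\tag{13}
$$

This settles the case $\Lambda=0$.

*Running time.* Initially $\Psi=\sum_iv_{i0}$. Since $f(P,w)\le2P$, we always have

$$
\Psi\le\sum_i(v_{i,k_i}+2\mu_{i,k_i})\le\sum_iv_{i0}+3\Lambda.
$$

Every move increases $\Psi$, and every upward move increases it by more than $\eta/2$. There are thus at most $24N^2$ upward moves. Each raises the sum of the levels by less than $2N$, so there are at most $48N^3$ downward moves.

Evaluating $\Psi$ requires $M$ single-good problems. In each, an agent with $P>0$ buys

$$
w=P\max\{0,\,2\sqrt{\lambda\alpha/\pi}-1\}.
$$

Bisection on $\pi$ gives the required accuracy in polynomial time, because $\tau$ has polynomial encoding length.

*Value.* At termination, no downward move gains more than $\tau$, and no upward move gains more than $\eta/2+\tau\le\eta$. Lemma 1 therefore holds with an additive error $\tau$ for downward moves and $\eta$ for upward moves.

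Lemma 2 combines the downward inequalities with total weight at most one, so it holds with error $\tau$. The left side of (7) is then at least $-\tau/2$. For $k\ge1$, inequality (8) consequently holds with error at most $\lambda_l\tau/(2\lambda_k)\le\eta$, and for $k=0$ it holds exactly. Inequality (10) does not use stability.

Hence Lemma 3 holds with error $2\eta$. Summing as in Proposition 2 and using (13),

$$
\sum_iv_{i,k_i}\ge\sum_i\bar v_i-2N\eta\ge W^*.
$$

*Feasibility.* For $k\ge1$, the approximate form of Lemma 2 shows that the bundle $(1+h)P$ has effective quantity at least $(1-\tau/\mu_k)\,\alpha\cdot P$. Since $\tau/\mu_k\le1/(N+97)$, multiplying this bundle by $1+1/(N+96)$ removes the shortfall.

Before scaling, these bundles total at most $(1+5\varepsilon)S\le(N+96)\kappa$, so the scaling uses at most $\kappa$ more. Together with the holdings $H_i$ and (13), this gives an allocation within $\omega+98\kappa$ with every bundle at most $5\kappa$. Step 5 is therefore feasible.

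Finally, every chosen contract belongs to an original ladder, and their total value is at least $W^*$. The proof of Theorem 3(b) and (c) applies unchanged. ∎
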